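\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ssum}[1]{\langle #1\rangle}

\title{Optimal Conditional Mutual Information for\\ Proper Learning of VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional mutual information (CMI) of Steinke and Zakynthinou (2020) bounds the generalization error of a learning algorithm. They showed that every class of VC dimension $d$ has an empirical risk minimizer with CMI $O(d\log n)$, and conjectured that CMI $O(d)$ is possible if the empirical risk may exceed its minimum by $O(\sqrt{d/n})$. We prove this conjecture. The learner is proper, the information is measured on the hypothesis it outputs, and both guarantees hold for worst-case data. We also determine, up to constants, the accuracy that proper learners with CMI $O(d)$ can achieve at every noise level. On realizable samples the answer is $\Theta(d\log^2(n/d)/n)$. Our main tool is a sum over the error patterns of a VC class that is nearly unaffected by the deletion of an example. It allows a prior to be renormalized at many scales for a total information cost of $O(d)$.
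\end{abstract}

\section{Introduction}

Let $\cH$ be a class of binary classifiers of VC dimension $d\ge1$, let $\cZ$ be the space of labeled examples, and let $\ell:\cH\times\cZ\to\{0,1\}$ be the zero--one loss. For a sample $s\in\cZ^n$, where $n\ge d$, write $\hat R_s(h)=\frac1n\sum_i\ell(h,s_i)$ and $\hat R_s^\star=\min_{h\in\cH}\hat R_s(h)$. A randomized learner $\Alg$ is \emph{proper} if its output lies in $\cH$. Its \emph{excess empirical risk} on $s$ is
\[
\Exc_s(\Alg)=\EE\,\hat R_s(\Alg(s))-\hat R_s^\star .
\]
Uniform convergence shows that $\cH$ can be learned to excess population risk $O(\sqrt{d/n})$. We ask whether a learner can attain this rate while revealing so little about its sample that the information bound alone certifies the rate.

The mutual information between the sample and the output \cite{RZ,XR} is unsuitable, since it can be large even for proper learners of thresholds \cite{BMNSY}. Steinke and Zakynthinou \cite{SZ} introduced the following alternative. Given a super sample $\tilde z\in\cZ^{2\times n}$ and $U$ uniform on $\{1,2\}^n$, let $\tilde z_U=(\tilde z_{U_1,1},\dots,\tilde z_{U_n,n})$.

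\begin{definition}
The \emph{conditional mutual information} of $\Alg$ is $\CMI(\Alg)=\sup_{\tilde z}I(\Alg(\tilde z_U);U)$.
\end{definition}

\begin{theorem}[\cite{SZ}]\label{thm:sz}
On IID data, the expected generalization error of $\Alg$ is at most $\sqrt{2\,\CMI(\Alg)/n}$. Moreover, $\cH$ has an empirical risk minimizer with CMI at most $d\log n+2$.
\end{theorem}

Together, these two facts miss the optimal rate by a factor $\sqrt{\log n}$. In a COLT open problem, Steinke and Zakynthinou \cite{SZopen} conjectured that approximate minimization removes the logarithm. Their \emph{agnostic} conjecture asks for a proper learner with $\CMI(\Alg)=O(d)$ and $\Exc_s(\Alg)=O(\sqrt{d/n})$ on every sample. Their \emph{realizable} conjecture asks for the same CMI with $\Exc_s(\Alg)=O(d/n)$ whenever $\hat R_s^\star=0$.

Haghifam, Dziugaite, Moran, and Roy \cite{HDMR} refuted the realizable conjecture for proper learners. They also obtained CMI bounds independent of $n$ from stable compression schemes, and for classes of finite star number. Hanneke and Wang \cite{HW} recently gave an improper learner for the realizable case with optimal risk and \emph{evaluated} CMI $O(d)$. Evaluated CMI counts only the information in the losses on the super sample, and can be much smaller than CMI. To our knowledge, no published bound for agnostic learning of general VC classes removes the logarithm in Theorem~\ref{thm:sz}.

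In Section~\ref{sec:deletion}, we bound the CMI of a Gibbs learner by the effect of deleting one example on its weights. In Section~\ref{sec:upper}, we construct weights for which this effect is small, and prove the agnostic conjecture. In Section~\ref{sec:lower}, we prove matching lower bounds. Our results concern proper learners and place no limit on running time. We do not settle the realizable conjecture for improper learners.

\subsection{Contributions}
\begin{enumerate}
\item We prove the agnostic conjecture of \cite{SZopen}: every VC class has a proper learner with CMI $O(d)$ and excess empirical risk $O(\sqrt{d/n})$ on every sample (Corollary~\ref{cor:agnostic}). The same holds for bounded real losses of pseudo-dimension $d$.
\item We determine the trade-off between information and accuracy on samples with $\hat R_s^\star\le L$. Let $\Lambda=\log(e/\max\{L,d/n\})$. For CMI budgets $B$ between the orders $d$ and $d\Lambda$, the optimal excess empirical risk in the worst case over classes has order
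\[
\sqrt{\frac{LD}{n}}+\frac Dn,\qquad\text{where } D=\frac{d^2\Lambda^2}{B}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item In particular, the refuted realizable conjecture becomes true, and tight, when $d/n$ is replaced by $d\log^2(en/d)/n$.
\end{enumerate}

\subsection{Definitions from VC Theory}
Logarithms are natural. For a sample $s$, let
\[
V=\{(\ell(h,s_1),\dots,\ell(h,s_n)):h\in\cH\}\subseteq\{0,1\}^n
\]
be its set of \emph{error patterns}. For $T\subseteq[n]$, let $V_T$ be the projection of $V$ onto $T$. The subscript $-i$ denotes removal of coordinate $i$. We write $|v|$ for the number of ones in $v$, and $\dist$ for Hamming distance. An \emph{$i$-edge} of a set of patterns is an unordered pair of its elements that differ exactly in coordinate $i$.

All subsets and projections of $V$ have VC dimension at most $d$. This is the only property of the loss that our upper bounds use. We need three classical facts about a set $V\subseteq\{0,1\}^n$ of VC dimension at most $d$.
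\begin{itemize}
\item It has at most $(en/d)^d$ elements when $n\ge d$ \cite{Sauer}.
\item It has at most $d$ times as many edges as elements \cite{HLW}.
\item For $0<r\le n$, a subset with pairwise distances greater than $r$ has at most $e(d+1)(2en/r)^d$ elements \cite{Haussler}.
\end{itemize}
Applying the second fact to the level sets $\{f>t\}$ and integrating over $t$ gives a weighted form, essentially as in \cite{Haussler}. For every $f:V\to[0,\infty)$,
\begin{equation}\label{eq:edges}
\sum_i\ \sum_{i\text{-edges }\{u,v\}}\min\{f(u),f(v)\}\ \le\ d\sum_{v\in V}f(v).
\end{equation}

As in \cite{SZ}, we fix a well-ordering of $\cH$, and represent each pattern by the first hypothesis that produces it. Our learners have finite support on each sample, so $\CMI$ and $\Exc_s$ involve only finite probability spaces. Statements about population risk also require the learner to be measurable. Ours is measurable whenever $\cH$ is a countable class of measurable functions.

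\section{Connections between CMI and the Deletion of One Example}\label{sec:deletion}

A \emph{score} $F$ assigns a real number to each error pattern of each sample indexed by a subset of $[n]$. For a sample $s\in\cZ^n$, we write $F(v)$ for the score of $v\in V$, and $F_{-i}$ for the score function of the sample $s_{-i}$. The latter does not depend on $s_i$. Let
\[
\partial_iF(v)=F(v)-F_{-i}(v_{-i}).
\]

\begin{definition}
A score is \emph{$(a,b)$-smooth} if, for every $s\in\cZ^n$ and $v\in V$,
\[
\max_i|\partial_iF(v)|\le a\qquad\text{and}\qquad\sum_i(\partial_iF(v))^2\le b^2 .
\]
It is \emph{$(K,\Delta)$-accurate} if, for every $s\in\cZ^n$,
\[
\sum_{v\in V:\ |v|\le n\hat R_s^\star+\Delta}e^{F(v)}\ \ge\ e^{-K}\sum_{v\in V}e^{F(v)} .
\]
\end{definition}

The \emph{Gibbs learner} $\Alg_F$ draws $v\in V$ with probability proportional to $e^{F(v)}$ and outputs its representative. It is an exponential mechanism \cite{MT} whose range depends on the data. Our first result shows that this dependence costs only $O(d)$.

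\begin{theorem}\label{thm:gibbs}
If $F$ is $(1,b)$-smooth, then $\CMI(\Alg_F)\le16(b^2+12d)$.
\end{theorem}

The proof, in Appendix~\ref{app:deletion}, considers one index $U_i$ at a time with all other indices revealed. This conditioning was used for CMI by Haghifam et al.~\cite{HNKRD}, and is related to the erasure information of Raginsky et al.~\cite{RRTWX}.

\begin{remark}
The score $F(v)=-\lambda|v|$ is $(\lambda,\lambda\sqrt n)$-smooth, so $\lambda=\sqrt{d/n}$ gives CMI $O(d)$. However, the resulting bound on the excess risk is $O(\sqrt{d/n}\,\log(en/d))$, because a large cluster of mediocre patterns can outweigh an isolated good one. The next section removes the advantage of such clusters.
\end{remark}

\section{Optimal Bounds based on Multiscale Normalization}\label{sec:upper}

For a noise level $L\in[0,1]$ and a budget $B\ge d$, let
\begin{equation}\label{eq:params}
m=\max\{d,Ln\},\qquad\Lambda=\log\frac{en}{m},\qquad D=\frac{d^2\Lambda^2}{B}.
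\end{equation}
The proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every $\cH$, $n$, and $L$, and every $B\in[d,d\Lambda]$, there is a proper learner $\Alg$ with $\CMI(\Alg)\le516B$ such that every sample with $\hat R_s^\star\le L$ satisfies
\[
\Exc_s(\Alg)\le C\Big(\sqrt{\frac{LD}{n}}+\frac Dn\Big).
\]
\end{theorem}

The learner is given $L$, but its CMI bound holds for all super samples. Taking $L=1$ and $B=d$ gives $\Lambda=1$ and $D=d$, which proves the conjecture.

\begin{corollary}\label{cor:agnostic}
Every class of VC dimension $d$ has a proper learner with $\CMI(\Alg)\le516d$ and $\Exc_s(\Alg)\le2C\sqrt{d/n}$ for all $s\in\cZ^n$.
\end{corollary}

\begin{remark}
On IID data, the expected minimum empirical risk is at most the infimum of the population risk. Corollary~\ref{cor:agnostic} and Theorem~\ref{thm:sz} therefore give expected excess population risk $O(\sqrt{d/n})$, the minimax rate.
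\end{remark}

\begin{corollary}\label{cor:pdim}
Suppose instead that $\ell$ takes values in $[0,1]$ and that $\{\ell(h,\cdot):h\in\cH\}$ has pseudo-dimension $d$. Then some proper learner has CMI at most $516d$ and excess empirical risk $O(\sqrt{d/n})$ on every sample.
\end{corollary}

\subsection{Controlling Sums over Error Patterns}

We will repeatedly divide the weight of a pattern by the total weight of comparable patterns nearby. An ordinary sum is too sensitive for this purpose. Deleting example $i$ merges the endpoints of every $i$-edge, and the resulting squared changes in the logarithm of the sum can add up to order $d$. We would pay this cost again at each scale.

We therefore use a different sum. Fix $p\ge2$, and let $T$ contain each index of the sample independently with probability $1/p$. For $f:V\to(0,\infty)$, define
\begin{equation}\label{eq:ssum}
\ssum f=\EE_T\sum_{\sigma\in V_T}\|f\|_\sigma,
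\qquad
\|f\|_\sigma=\Big(\sum_{u\in V:\ u_T=\sigma}f(u)^p\Big)^{1/p}.
\end{equation}
The same definition applies to a sample indexed by a subset of $[n]$. A given example rarely belongs to $T$. When it does not, the exponent $1/p$ damps the effect of merging its edges.

\begin{lemma}\label{lem:ssum}
Let $f:V\to(0,\infty)$.
\begin{enumerate}
\item[(i)] $p^{-d}\sum_uf(u)\le\ssum f\le\sum_uf(u)$.
\item[(ii)] For each $i$, let $f_i:V_{-i}\to(0,\infty)$, and put $\delta_i(u)=\log f(u)-\log f_i(u_{-i})$. Suppose that $|\delta_i(u)|\le a\le1/p$ for all $i$ and $u$, and that $\sum_i\delta_i(u)^2\le b^2$ for all $u$. Then $\gamma_i=\log\ssum f-\log\ssum{f_i}$ satisfies
\[
\max_i|\gamma_i|\le a+\frac2p,\qquad
\Big(\sum_i\gamma_i^2\Big)^{1/2}\le8b+11\sqrt{\frac dp}.
\]
\end{enumerate}
\end{lemma}

Thus an additive error of $d\log p$ in the logarithm of the sum reduces the cost of merging edges from $d$ to $O(d/p)$.

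\subsection{One Step of Normalization}

Let $F$ be a score and let $\kappa\ge4$. Set
\[
K=\kappa d,\qquad p=\kappa,\qquad\mu=\frac m{\kappa^4},\qquad\lambda=\kappa^{3/2}\sqrt{\frac dm}.
\]
These parameters stay fixed when an example is deleted. On every sample, define
\begin{align}
\psi(u,v)&=\min\Big\{K,\ \lambda(|u|-|v|)_++\frac K\mu\,\dist(u,v)\Big\},\label{eq:psi}\\
F'(v)&=F(v)-\log\ssum{e^{F(\cdot)-\psi(\cdot,v)}}.\label{eq:step}
\end{align}
The normalizer in \eqref{eq:step} measures the weight of the patterns that are close to $v$ and not much worse than $v$. The comparison involves only the examples on which two nearby patterns disagree. This is why we can afford an inverse temperature $\lambda$ much larger than $\sqrt{d/m}$.

\begin{lemma}\label{lem:step}
Suppose that $m\ge d\kappa^7$. Let $F$ be $(\kappa d,\Delta)$-accurate and $(a,b)$-smooth, with $a\le1/(2\kappa)$. Then $F'$ is
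\[
\Big(2a+\frac3\kappa,\ 9b+35\sqrt{\frac d\kappa}\Big)\text{-smooth}
\quad\text{and}\quad
\Big(d(\Lambda+7\log\kappa+6),\ \Delta+2\sqrt{\frac{dm}\kappa}\Big)\text{-accurate}.
\]
\end{lemma}

We start from the uniform prior and decrease $\kappa$ geometrically. Each step amplifies the earlier costs by a constant factor, but those costs are small enough for the total to converge.

\begin{theorem}\label{thm:prior}
There is a score that is $(\frac12,4\sqrt d)$-smooth and $(10^5d\Lambda,\sqrt{dm})$-accurate.
\end{theorem}

The learner of Theorem~\ref{thm:upper} is the Gibbs learner for this score minus the penalty $\sqrt{B(|v|+B)}$.

\begin{remark}
Removing a logarithm by working at many scales is the idea of chaining. Chained information bounds and multilevel Gibbs learners appear in \cite{AAV,AA}. Those bounds are weighted sums of the information in successively finer descriptions of the output. Here the information in the entire output is $O(d)$.
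\end{remark}

\section{Lower Bounds for Proper Learners}\label{sec:lower}

We now show that the trade-off in Theorem~\ref{thm:upper} is optimal, including its logarithmic factors. We keep the notation \eqref{eq:params}. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Whenever $d\le B\le cd\Lambda$, there is a finite class of VC dimension $d$ such that, for every proper learner with $\CMI(\Alg)\le B$, some sample with $\hat R_s^\star\le L$ satisfies
\[
\Exc_s(\Alg)\ge c\Big(\sqrt{\frac{LD}{n}}+\frac Dn\Big).
\]
\end{theorem}

In the hard class, the learner must select one point from each of $d$ blocks, and it errs on every occurrence of the selected points. We choose a prior under which a point that is rare in the sample is probably more frequent in the unused half of the super sample. Selecting such a point reveals information about $U$. The use of a prior to force such a correlation is in the spirit of fingerprinting arguments, which Attias et al.~\cite{ADHLR} used for CMI lower bounds in convex optimization.

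\begin{corollary}\label{cor:tight}
Fix $b\ge516$, and let $n/d$ be sufficiently large in terms of $b$. For every $L\in[0,1]$,
\[
\sup_{\cH}\ \inf_{\Alg}\ \sup_{s:\ \hat R_s^\star\le L}\Exc_s(\Alg)
=\Theta_b\Big(\Lambda\sqrt{\frac{Ld}n}+\frac{d\Lambda^2}n\Big),
\]
where $\cH$ ranges over classes of VC dimension $d$, and $\Alg$ over proper learners with $\CMI(\Alg)\le bd$.
\end{corollary}

\begin{remark}
For $L=0$, Theorem~\ref{thm:lower} gives a sharp form of the negative result of \cite{HDMR}. Within its range of budgets, the CMI budget times the expected number of training errors must be $\Omega(d^2\log^2(n/d))$.
\end{remark}

\appendix

\section{Proofs of Section~\ref{sec:deletion}}\label{app:deletion}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
For finitely supported distributions, let $\mathsf H^2(P,Q)=\sum_h(\sqrt{P(h)}-\sqrt{Q(h)})^2$. Let $P_s$ be the law of $\Alg_F(s)$, and define $P_{s_{-i}}$ in the same way using $F_{-i}$. We first show that every $s$ satisfies
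\begin{equation}\label{eq:hell}
\sum_i\mathsf H^2(P_s,P_{s_{-i}})\le4(b^2+12d).
\end{equation}

Let $x$ be the vector indexed by $\cH$ with entry $e^{F(v)/2}$ at the representative of each $v\in V$, and zero elsewhere. Define $x^{(i)}$ likewise from $V_{-i}$ and $F_{-i}$. By the triangle inequality,
\[
\mathsf H(P_s,P_{s_{-i}})=\Big\|\frac x{\|x\|_2}-\frac{x^{(i)}}{\|x^{(i)}\|_2}\Big\|_2
\le\frac{2\|x-x^{(i)}\|_2}{\|x\|_2}.
\]
If $v$ lies on no $i$-edge, then exactly the same hypotheses produce $v$ and $v_{-i}$, so their representatives coincide. The contribution of $v$ to $\|x-x^{(i)}\|_2^2$ is then
\[
e^{F(v)}\big(1-e^{-\partial_iF(v)/2}\big)^2\le e^{F(v)}(\partial_iF(v))^2 .
\]
If $\{u,v\}$ is an $i$-edge, the representative of $u_{-i}=v_{-i}$ is that of $u$ or that of $v$. Since $|\partial_iF|\le1$, the edge contributes at most
\[
e^{F(u)}+e^{F(v)}+e^{F_{-i}(v_{-i})}\le(1+e+e^2)\min\{e^{F(u)},e^{F(v)}\}.
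\]
Summing over $i$ and using \eqref{eq:edges} gives $\sum_i\|x-x^{(i)}\|_2^2\le(b^2+12d)\|x\|_2^2$. This proves \eqref{eq:hell}.

Now fix $\tilde z$, and let $S=\tilde z_U$ and $W=\Alg_F(S)$. Since the indices are independent,
\[
I(W;U)=\sum_iI(W,U_{<i};U_i)\le\sum_iI(W;U_i\mid U_{-i}).
\]
Fix $U_{-i}$, and let $P_1,P_2$ be the laws of $W$ for the two values of $U_i$. Bounding KL divergence by $\chi^2$ divergence, the information between $W$ and $U_i$ is at most
\[
\sum_h\frac{(P_1(h)-P_2(h))^2}{2(P_1(h)+P_2(h))}
\le\mathsf H^2(P_1,P_2)
\le2\mathsf H^2(P_1,P_{S_{-i}})+2\mathsf H^2(P_2,P_{S_{-i}}).
\]
Averaging gives $I(W;U)\le4\,\EE\sum_i\mathsf H^2(P_S,P_{S_{-i}})$, and \eqref{eq:hell} completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:ssum}]
We call $\{u\in V:u_T=\sigma\}$ the \emph{fiber} over $\sigma$.

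\emph{Part (i).} The upper bound holds because the $\ell_p$ norm is at most the $\ell_1$ norm. For the lower bound, let $M_T=\sum_{\sigma\in V_T}\max_{u:u_T=\sigma}f(u)$. For $i\in T$, the difference $M_T-M_{T\setminus\{i\}}$ is the sum, over the $i$-edges of $V_T$, of the smaller of the two fiber maxima. By \eqref{eq:edges},
\[
\sum_{i\in T}(M_T-M_{T\setminus\{i\}})\le dM_T .
\]
Let $M(\rho)=\EE M_T$ when each index belongs to $T$ independently with probability $\rho$. Differentiating gives
\[
\rho M'(\rho)=\EE\sum_{i\in T}(M_T-M_{T\setminus\{i\}})\le dM(\rho).
\]
Hence $\sum_uf(u)=M(1)\le p^dM(1/p)\le p^d\ssum f$.

\emph{Part (ii).} Define $g_i(u)=f_i(u_{-i})$ on $V$, and write $\gamma_i=x_i+y_i$, where
\[
x_i=\log\ssum f-\log\ssum{g_i},\qquad y_i=\log\ssum{g_i}-\log\ssum{f_i}.
\]
The first term accounts for the change of weights, and the second for the merging of edges.

Monotonicity and homogeneity give $|x_i|\le a$. The gradient of $\log\ssum f$ with respect to $\log f$ is the probability vector
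\[
\pi(u)=\EE_T\big[f(u)^p\,\|f\|_{u_T}^{1-p}\big]\big/\ssum f .
\]
Changing $\log f$ by at most $a$ in each coordinate multiplies each $\pi(u)$ by at most $e^{pa+(p-1)a+a}\le e^2$. Integrating along the segment from $\log f$ to $\log g_i$ gives $|x_i|\le e^2\sum_u\pi(u)|\delta_i(u)|$. By Jensen's inequality,
\begin{equation}\label{eq:x}
\sum_ix_i^2\le e^4b^2 .
\end{equation}

To bound $y_i$, use $T\setminus\{i\}$ as the random set in $\ssum{f_i}$. Fix a fiber of $V_{-i}$ over a pattern on $T\setminus\{i\}$, and let $\alpha$ be the sum of $f_i^p$ on it. Its contribution to $\ssum{f_i}$, before averaging over $T$, is $\alpha^{1/p}$. We compare this with the corresponding contribution to $\ssum{g_i}$.

Suppose that $i\notin T$. There is one corresponding fiber of $V$, over some $\sigma\in V_T$. The sum of $g_i^p$ on it is $\alpha+r$, where $r\le\alpha$ is the sum of the common values of $g_i^p$ on its $i$-edges. The contribution is therefore multiplied by a factor in $[1,2^{1/p}]$, and it increases by at most
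\begin{equation}\label{eq:out}
\frac rp\,\alpha^{1/p-1}
\le\frac{2r}p\,\|g_i\|_\sigma^{1-p}
\le\frac{2e^2}p\,\|f\|_\sigma^{1-p}
\sum_{\substack{i\text{-edges }\{u,v\}\\\text{in the fiber}}}\min\{f(u)^p,f(v)^p\}.
\end{equation}

Suppose that $i\in T$. There are one or two corresponding fibers of $V$. Each projects injectively into the given fiber, and together they cover it. If there is one, the contribution is unchanged. If there are two, they lie over an $i$-edge $\{\sigma,\sigma'\}$ of $V_T$, and
\[
\max\{\|g_i\|_\sigma,\|g_i\|_{\sigma'}\}\le\alpha^{1/p}\le\|g_i\|_\sigma+\|g_i\|_{\sigma'} .
\]
The contribution is then multiplied by a factor in $[1,2]$, and it increases by at most
\begin{equation}\label{eq:in}
\min\{\|g_i\|_\sigma,\|g_i\|_{\sigma'}\}\le e\min\{\|f\|_\sigma,\|f\|_{\sigma'}\}.
\end{equation}

The event $i\in T$ is independent of $T\setminus\{i\}$. The multiplicative bounds therefore give
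\[
1\le\frac{\ssum{g_i}}{\ssum{f_i}}\le\Big(1-\frac1p\Big)2^{1/p}+\frac2p\le1+\frac2p .
\]
In particular, $0\le y_i\le2/p$ and $\ssum{f_i}\ge\ssum f/(2e)$.

For fixed $T$, sum \eqref{eq:out} over $i\notin T$, applying \eqref{eq:edges} to $f^p$ within each fiber. Sum \eqref{eq:in} over $i\in T$, applying \eqref{eq:edges} to $\sigma\mapsto\|f\|_\sigma$ on $V_T$. Averaging over $T$ and using $p\ge2$ yields
\[
\sum_i\big(\ssum{g_i}-\ssum{f_i}\big)\le(e^2+e)\,d\,\ssum f .
\]
Since $y_i\le(\ssum{g_i}-\ssum{f_i})/\ssum{f_i}$, we obtain $\sum_iy_i\le2e(e^2+e)d\le60d$. Consequently, $\sum_iy_i^2\le120d/p$. Combining this with \eqref{eq:x} proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{Smoothness.} The assumption $m\ge d\kappa^7$ gives $\mu\ge1$ and $K/\mu\le\lambda\le\kappa^{-2}$. Fix $u,v\in V$. Deleting coordinate $i$ changes $\psi(u,v)$ by at most $\lambda+K/\mu\le2\lambda$. There is no change if $u_i=v_i$. There is also no change if $\dist(u,v)\ge\mu+1$, since both values then equal $K$. Hence at most $2\mu$ coordinates cause a change, and the vector of changes has Euclidean norm at most
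\[
2\lambda\sqrt{2\mu}\le3\sqrt{d/\kappa}.
\]
For fixed $v$, apply Lemma~\ref{lem:ssum}(ii) to $f=e^{F(\cdot)-\psi(\cdot,v)}$, taking $f_i$ to be the corresponding function for $s_{-i}$ and $v_{-i}$. The parameters are $a+2\kappa^{-2}\le1/\kappa$ and $b+3\sqrt{d/\kappa}$. It follows that
\begin{align*}
|\partial_iF'(v)|&\le2a+2\kappa^{-2}+2/\kappa\le2a+3/\kappa,\\
\Big(\sum_i(\partial_iF'(v))^2\Big)^{1/2}
&\le b+8\big(b+3\sqrt{d/\kappa}\big)+11\sqrt{d/\kappa}=9b+35\sqrt{d/\kappa}.
\end{align*}

\emph{Weight of the good patterns.} Fix $s$, and let $w$ be the probability distribution proportional to $e^F$ on $V$. By homogeneity,
\[
e^{F'(v)}=\frac{w(v)}{\ssum{we^{-\psi(\cdot,v)}}}.
\]
Let $q(t)=w(\{u:|u|\le t\})$ and $t_0=n\hat R_s^\star+\Delta$, so that $q(t_0)\ge e^{-K}$. Choose $t\ge t_0$ to maximize $q(t)e^{-\lambda t/2}$. The maximum is attained at $t_0$ or at a jump of $q$. Comparing with $t_0$ and using $q\le1$ gives
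\[
t\le t_0+2K/\lambda=t_0+2\sqrt{dm/\kappa}.
\]
Moreover, $q(t+x)\le q(t)e^{\lambda x/2}$ for $x\ge0$. For every $v$ with $|v|\le t$, Lemma~\ref{lem:ssum}(i) now gives
\begin{align*}
\ssum{we^{-\psi(\cdot,v)}}
&\le e^{-K}+\sum_uw(u)e^{-\lambda(|u|-t)_+}\\
&=e^{-K}+\int_0^\infty\lambda e^{-\lambda x}q(t+x)\,dx\ \le\ 3q(t).
\end{align*}
Therefore
\begin{equation}\label{eq:good}
\sum_{v:\ |v|\le t}e^{F'(v)}\ge\frac13 .
\end{equation}

\emph{Total weight.} Take a maximal subset of $V$ with pairwise distances greater than $\mu/(2\kappa)$, and assign each pattern to a nearest member. By the packing bound, this partitions $V$ into at most
\[
N_0=e(d+1)\big(4\kappa^5en/m\big)^d
\]
cells of diameter at most $\mu/\kappa$. List the patterns of one cell as $v_1,v_2,\dots$ in nondecreasing order of $|v_j|$, and let $W_j=\sum_{k\le j}w(v_k)$. For $k\le j$, we have $\psi(v_k,v_j)\le K/\kappa=d$. Also, $\psi\le K$ everywhere. By Lemma~\ref{lem:ssum}(i),
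\[
\ssum{we^{-\psi(\cdot,v_j)}}\ge(e\kappa)^{-d}\max\{e^{-K},W_j\}.
\]
The new weight of the cell is thus at most
\[
(e\kappa)^d\sum_j\frac{w(v_j)}{\max\{e^{-K},W_j\}}
\le(e\kappa)^d\int_0^1\frac{dx}{\max\{e^{-K},x\}}=(e\kappa)^d(1+K).
\]
By \eqref{eq:good}, the patterns with $|v|\le t$ carry at least a fraction $1/(3N_0(e\kappa)^d(1+K))$ of the new weight. Finally, $1+K\le(2\kappa)^d$ and $d+1\le2^d$ give
\[
\log\big(3N_0(e\kappa)^d(1+K)\big)\le d(\Lambda+7\log\kappa+6).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Say that a score has \emph{level} $\kappa$ if it is
\[
\big(1/(2\kappa),\ 4\sqrt{d/\kappa}\big)\text{-smooth}
\quad\text{and}\quad
\big(\kappa d,\ \sqrt{dm/\kappa}\big)\text{-accurate}.
\]
By Sauer's bound, the zero score has level $\kappa_0=\log(en/d)\ge1$.

Suppose that $F$ has level $\kappa$, where $10^5\Lambda\le\kappa\le\kappa_0$. Since $\Lambda\ge1$, we have $\kappa\ge10^5$, and
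\[
\log(m/d)=\kappa_0-\Lambda\ge\kappa/2\ge7\log\kappa .
\]
Hence Lemma~\ref{lem:step} applies. Also, $\Lambda+7\log\kappa+6\le\kappa/400$. The new score is therefore
\[
\big(4/\kappa,\ 71\sqrt{d/\kappa}\big)\text{-smooth}
\quad\text{and}\quad
\big(\kappa d/400,\ 3\sqrt{dm/\kappa}\big)\text{-accurate},
\]
so it has level $\kappa/400$. Repeat until the level is below $10^5\Lambda$. The final level is at least $1$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F$ be the score of Theorem~\ref{thm:prior}, and let $\varphi(t)=\sqrt{B(t+B)}$. Let $\Alg$ be the Gibbs learner for the score $F(v)-\varphi(|v|)$.

Deleting coordinate $i$ changes $\varphi(|v|)$ only if $v_i=1$, and then by at most $\sqrt B/(2\sqrt{|v|-1+B})$. Since $B\ge1$, the penalty is $(\frac12,\frac12\sqrt B)$-smooth. The full score is thus $(1,\frac92\sqrt B)$-smooth. By Theorem~\ref{thm:gibbs},
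\[
\CMI(\Alg)\le16\big(\tfrac{81}4B+12d\big)\le516B .
\]

Fix $s$ with $\hat R_s^\star\le L$. Put $K=10^5d\Lambda$ and $t_0=n\hat R_s^\star+\sqrt{dm}\le2m$. Let $v$ be the sampled pattern, and let $\xi=(\varphi(|v|)-\varphi(t_0)-K)_+$. The normalizing constant of the Gibbs distribution is at least $e^{-K-\varphi(t_0)}\sum_ue^{F(u)}$. Hence $\PP(\xi>x)\le e^{-x}$ for $x\ge0$, so $\EE\xi\le1$ and $\EE\xi^2\le2$. Furthermore,
\[
|v|-t_0=\frac{\varphi(|v|)^2-\varphi(t_0)^2}B
\le2(K+\xi)\sqrt{\frac{t_0+B}B}+\frac{(K+\xi)^2}B .
\]
Taking expectations and using $K^2/B=10^{10}D$ gives
\[
n\,\Exc_s(\Alg)\le\sqrt{dm}+O\big(\sqrt{Dm}+d\Lambda+D\big).
\]
Since $B\le d\Lambda$, we have $D\ge d\Lambda\ge d$. Since also $m\le Ln+d$, the right side is $O(\sqrt{LnD}+D)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pdim}]
The binary losses $\ell'(h,(z,t))=\mathbf 1\{\ell(h,z)>t\}$ form a class of VC dimension at most $d$. Draw $t_1,\dots,t_n$ independently and uniformly from $[0,1]$, and run the learner of Corollary~\ref{cor:agnostic} for $\ell'$ on the examples $(s_i,t_i)$. The thresholds are independent of $U$, so its output $W$ satisfies $I(W;U)\le I(W;U\mid t_1,\dots,t_n)\le516d$. Symmetrization, Dudley's entropy integral, and the packing bound give the standard estimate
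\[
\EE\sup_h\Big|\frac1n\sum_i\big(\ell'(h,(s_i,t_i))-\ell(h,s_i)\big)\Big|=O(\sqrt{d/n}).
\]
The excess empirical risk for $\ell$ exceeds that for $\ell'$ by at most twice this quantity.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

If $X$ is Poisson with mean $r^2>0$, then
\begin{equation}\label{eq:poisson}
\EE(\sqrt X-r)^2\le\EE(X-r^2)^2/r^2=1 .
\end{equation}

\begin{lemma}\label{lem:posterior}
Let $\beta\ge20$, $R\ge0$, and $G>0$. Let $r$ have density proportional to $e^{\beta r}$ on $[R,R+G]$. Given $r$, let $X$ and $Y$ be independent Poisson variables with mean $r^2$. If $\sqrt x\le R+G-\beta/4$, then
\[
\PP\big(\sqrt Y-\sqrt x\ge\beta/8\ \big|\ X=x\big)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
The posterior density of $r$ is proportional to $\exp(-r^2+2x\log r+\beta r)$ on $[R,R+G]$. On $(0,\infty)$, this expression is maximized at $\beta/4+\sqrt{x+\beta^2/16}$. By the assumption on $x$, the posterior mode $\hat r$ therefore satisfies $\hat r\ge\sqrt x+\beta/4$.Subtracting $(r-\hat r)^2$ from the negative log density leaves a convex function minimized at $\hat r$. Thus, on each side of $\hat r$, the density is $e^{-(r-\hat r)^2}$ times a nonincreasing function of $|r-\hat r|$. It follows that $\EE[(r-\hat r)^2\mid X=x]\le1/2$. With \eqref{eq:poisson}, this gives
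\[
\EE\big[(\sqrt Y-\hat r)^2\mid X=x\big]\le(1+2^{-1/2})^2\le3 .
\]
By Markov's inequality, the stated event fails with probability at most $192/\beta^2\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\beta=200\sqrt{B/d},\qquad G=\frac\Lambda{4\beta},\qquad N=\lfloor e^{\Lambda/2}\rfloor .
\]
If $c$ is small enough, the assumption $d\le B\le cd\Lambda$ ensures that $G\ge\beta$ and that $\Lambda$ exceeds any prescribed absolute constant. Let $R=\frac1{20}\sqrt{Ln/d}$ if this number is at least $G$, and let $R=0$ otherwise. We call these the \emph{noisy} and \emph{realizable} cases. Since $dG^2=D/800^2$, in both cases
\begin{equation}\label{eq:target}
d\,(RG+G^2/2)=\Omega\big(\sqrt{LnD}+D\big).
\end{equation}

\emph{The class.} The domain consists of $d$ blocks of $N$ points each, and one further point $\bot$. A hypothesis selects one point in each block, labels the selected points $1$, and labels everything else $0$. This class has VC dimension $d$. All our examples have label $0$, so we identify them with points. Fix a proper learner with $\CMI(\Alg)\le B$.

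\emph{The sample.} Independently for each point $j\ne\bot$, draw $(r_j,X_j,Y_j)$ as in Lemma~\ref{lem:posterior}. In the realizable case, also choose one \emph{planted} point uniformly in each block, and reset both of its counts to zero. Form $S$ by placing $X_j$ copies of each $j$ in uniformly random distinct positions of $[n]$, and filling the other positions with $\bot$. If $\sum_jX_j>n$, use only $\bot$. Let $J_k$ be the point that $\Alg(S)$ selects in block $k$. Given $X=(X_j)_j$, these selections are independent of the $Y_j$ and of the planted points.

Let $\mathcal F$ be the event $\sum_j(X_j+Y_j)\le n$. We have $(R+G)^2\le\Lambda^2m/d$, so
\[
\EE\sum_j(X_j+Y_j)\le2dN(R+G)^2\le2n\Lambda^2e^{1-\Lambda/2}.
\]
For large $\Lambda$, Markov's inequality gives $\PP(\mathcal F)\ge0.99$.

\emph{The information constraint.} On $\mathcal F$, form a second sample $S'$ by placing $Y_j$ copies of each $j$ in uniformly random distinct positions where $S$ has $\bot$, and filling the rest with $\bot$. Draw an independent uniform $U$. Define $\tilde Z$ by putting $S_i$ in row $U_i$ of column $i$, and $S_i'$ in the other row.

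Given the totals $t_j=X_j+Y_j$, the $X_j$ are independent $\mathrm{Binomial}(t_j,1/2)$ variables. Equivalently, each copy of each point goes to $S$ or $S'$ by an independent fair coin. The event $\mathcal F$ depends only on the totals. Hence $U$ is uniform given $\mathcal F$ and $\tilde Z$, and $S=\tilde Z_U$.

Fix such a super sample. When $t_j>0$,
\[
(\sqrt{Y_j}-\sqrt{X_j})^2\le(Y_j-X_j)^2/t_j ,
\]
and $Y_j-X_j$ is a sum of $t_j$ independent signs. The sub-Gaussian moment bound gives $\EE\exp\{(\sqrt{Y_j}-\sqrt{X_j})^2/4\}\le\sqrt2$, which also holds when $t_j=0$. These variables are independent across $j$. The Donsker--Varadhan inequality thus yields
\[
\EE\Big[\sum_{k=1}^d\big(\sqrt{Y_{J_k}}-\sqrt{X_{J_k}}\big)^2\ \Big|\ \mathcal F,\tilde Z\Big]
\le4(B+d\log\sqrt2)\le6B .
\]
Call block $k$ \emph{overfit} if $\sqrt{Y_{J_k}}-\sqrt{X_{J_k}}\ge\beta/8$. Allowing for the failure of $\mathcal F$, we obtain
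\begin{equation}\label{eq:overfit}
\EE\,\#\{\text{overfit blocks}\}\le384B/\beta^2+0.01d\le0.02d .
\end{equation}

\emph{Most blocks contain a rare point.} In the noisy case, call a block \emph{usable} if it contains a point with $\sqrt{X_j}\le R+3$. In the realizable case, call it usable if it contains at least two points with $X_j=0$. Each unplanted point satisfies
\[
\PP(r_j\le R+1)=\frac{e^\beta-1}{e^{\beta G}-1}\ge e^{-\Lambda/4}.
\]
Given $r_j\le R+1$, we have $\sqrt{X_j}\le R+3$ with probability at least $3/4$, by \eqref{eq:poisson}. If $R=0$, we have $X_j=0$ with conditional probability at least $1/e$. For large $\Lambda$, a block is therefore unusable with probability at most
\[
\exp\{-(N-1)e^{-\Lambda/4-1}\}\le0.01 .
\]

\emph{The learner seldom selects a rare point.} Call block $k$ \emph{low} if $\sqrt{X_{J_k}}\le R+G-\beta/4$. Condition on $X$ and the selections, and consider a usable low block. Its selected point is unplanted with probability at least $1/2$. Indeed, in the realizable case the planted point is uniform among the points of the block with $X_j=0$. By Lemma~\ref{lem:posterior}, the block is overfit with conditional probability at least $1/4$. Then \eqref{eq:overfit} gives
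\[
\EE\,\#\{\text{usable low blocks}\}\le0.08d .
\]

\emph{The excess risk.} Let $\mathcal E=\mathcal F\cap\{\hat R_S^\star\le L\}$. In the realizable case, the planted points give $\hat R_S^\star=0$. In the noisy case, any fixed hypothesis makes at most $4dR^2=Ln/100$ errors in expectation. Thus $\PP(\mathcal E)\ge0.98$ in both cases, and
\[
\EE\big[\mathbf 1_{\mathcal E}\,\#\{\text{usable blocks that are not low}\}\big]
\ge(1-0.01-0.08-0.02)d\ge d/2 .
\]
On $\mathcal F$, the excess number of errors is $\sum_k(X_{J_k}-\min_{j\in\text{block }k}X_j)$, a sum of nonnegative terms. Since $G\ge\beta\ge12$, each usable block that is not low contributes at least
\[
(R+3G/4)^2-(R+G/4)^2=RG+G^2/2 .
\]
Some sample $s$ with $\hat R_s^\star\le L$ therefore has $n\,\Exc_s(\Alg)\ge\frac d2(RG+G^2/2)$. The theorem follows from \eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
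The upper bound is Theorem~\ref{thm:upper} with $B=d$. If $\Lambda\ge b/c$, the lower bound is Theorem~\ref{thm:lower} with $B=bd$.

Otherwise, put $L_b=e^{1-b/c}$ and take $n\ge d/L_b$. Then $L>L_b$, and the claimed rate is $O_b(\sqrt{d/n})$. Theorem~\ref{thm:lower}, applied at noise level $L_b$ with $B=bd$, gives excess empirical risk $\Omega_b(\sqrt{d/n})$ on a sample with $\hat R_s^\star\le L_b<L$.
\end{proof}

\end{document}
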